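# One Target Label Can Change the Minimax Rate for Prediction Sets under Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under target shift with a continuous outcome, calibrating a prediction set from unlabeled target covariates is an ill-posed problem. We determine what $m\le n$ labeled target observations add to $n$ unlabeled ones. We consider a bounded outcome, a fixed regular score and a known source distribution whose degree of ill-posedness is $\nu>1/2$. The likelihood ratio is bounded and has smoothness $r\ge0$, and the coverage of the score given the outcome has smoothness $s\in(0,\nu)$. Among all rules with finite-sample marginal coverage at least $1-\alpha>1/2$ over this class, the minimax excess of expected length over oracle calibration is of order
$$
\min\big\{n^{-(r+s)/(2\nu+r-s)},\ (m^{1-s/\nu}n^{s/\nu})^{-1}\big\}.
$$
When $r<s$, the exponent therefore jumps between $m=0$ and $m=1$, by a factor that can approach two. Given suitable covariate features, the second rate is also attained with an unknown source and a polynomially larger source sample. For some smoothness values, one label gives a polynomial gain even when the source sample has size $n$.

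## 1. Introduction

A hospital that adopts a risk model built elsewhere can often record covariates for many of its patients but establish the outcome for only a few. If the outcome $Y$ generates the covariates $\mathbf X$, it may be reasonable to assume that the source population $P$ and the target population $Q$ share the law of $\mathbf X$ given $Y$. This is target shift. The analyst must then decide how to use the few target labels.

Yi, Tang and Wang (2025) study prediction sets in this setting. They estimate the outcome likelihood ratio by matching covariate distributions and use it in weighted conformal calibration. For a ratio of smoothness $r$ and ill-posedness of degree $\nu$, their coverage deficit is $O_p(n^{-r/(2r+2\nu+1)})$, where $n$ is the smaller of the source and target sample sizes. They assign all target labels to fitting the score, so this bound does not improve with the number of labels. The allocation is natural, since split conformal prediction with fewer than $1/\alpha-1$ labels returns the whole outcome space. We ask what is lost by withholding the labels from calibration.

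Weighted conformal prediction is due to Tibshirani et al. (2019) and was applied to label shift by Podkopaev and Ramdas (2021). For finitely many classes, Si et al. (2024) and Li, Han and Ma (2026) account for estimated weights through confidence regions. For continuous outcomes, Choi (2026) develops a sensitivity analysis over exponential tilts. Isaev et al. (2026) give minimax bounds for calibrating a fixed score under a known covariate shift.

A second line of work concerns estimation. Zhang et al. (2013) and Kim et al. (2024) estimate the continuous likelihood ratio, and Liu and Guo (2026) obtain optimal rates in a reproducing kernel norm. Lee, Ma and Zhao (2025) and Liu, Wang and Han (2026) estimate target parameters at the root-$n$ rate when a certain integral equation has a square-integrable solution. We work where it need not have one, as happens for irregular linear functionals in deconvolution (Butucea and Comte, 2009). To our knowledge, none of this work determines how optimal length depends on the number of target labels.

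We find this dependence, up to constants, for a fixed regular score, a known source and polynomial ill-posedness. When labels help, the effective sample size is a weighted geometric mean of the two target sample sizes. If the score's coverage given the outcome is smoother than the likelihood ratio is assumed to be, the first label already improves the exponent. The lower bound covers all prediction rules, so no improved weight estimator can replace that label.

The upper bound uses a difference estimator of the kind familiar from validation sampling and prediction-powered inference (Angelopoulos et al., 2023). The lower bound combines the Neyman–Pearson description of shortest sets (Pratt, 1961; Sadinle, Lei and Wasserman, 2019) with a two-point argument in the spirit of Brown and Low (1996). Its main ingredient is a distribution for which changing the shape of the set cannot cheaply repair a coverage deficit.

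Section 2 describes the calibration rules and Section 3 states the results. Section 4 works through a Laplace model, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. Proposed Method

### 2.1 Setup and Motivation

Let $Y\in[0,1]$ and $\mathbf X\in\mathbb R^p$, and suppose that $dQ/dP=w(Y)$. From $Q$ we observe covariates $\mathbf X_1,\dots,\mathbf X_n$ and a further $m$ labeled pairs with outcomes $Y_1,\dots,Y_m$, where $n\ge1$ and $0\le m\le n$. All observations are independent. The source is either known or observed through $n_P$ labeled pairs.

Fix a nonconformity score $R$, for example one fitted on separate data, and define
$$
C_t(\mathbf x)=\{y\in[0,1]:R(\mathbf x,y)\le t\},\qquad c_t(y)=P\{R(\mathbf X,y)\le t\mid Y=y\}.
$$
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_Y)$. The target coverage and expected length of $C_t$ are
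$$
F(t)=\langle w,c_t\rangle,\qquad L(t)=\mathbb E_Q|C_t(\mathbf X)|.
$$
An oracle that knows $Q$ uses the threshold $t_*$ with $F(t_*)=1-\alpha$.

A *rule* $\widehat C$ is any measurable, possibly randomized, prediction set computed from the data. It need not be a level set of $R$. For a new pair $(\mathbf X,Y)\sim Q$, the rule is *valid* if $\mathbb P\{Y\in\widehat C(\mathbf X)\}\ge1-\alpha$. Its *excess length* is
$$
\mathcal E(\widehat C)=\mathbb E|\widehat C(\mathbf X)|-L(t_*).
$$
Both quantities average over the data, like the coverage probabilities and average lengths reported by Yi et al. (2025).

These criteria treat bias and noise differently. If an estimate of $F$ may have bias $b$, the nominal level must be raised by $b$, at a cost of order $b$ in length. Mean-zero noise of size $b$ costs only order $b^2$. One label can turn the bias of a regularized estimate into mean-zero noise.

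### 2.2 Calibration with a Known Source

Rescale the score so that the relevant thresholds lie in $[0,1]$. Given an estimate $\widehat F$ and a margin $\delta\ge0$, we report $C_T$, where
$$
T=\inf\{t\in[0,1]:\widehat F(t)\ge1-\alpha+\delta\}. \tag{1}
$$
We set $T=1$ if this set is empty or if $\delta>1/(2A)$, with $A$ as in Assumption 1 below. The function $\widehat F$ need not be monotone.

Let $(\mathcal Kh)(y)=\mathbb E\{h(\mathbf X)\mid Y=y\}$, which is the same under $P$ and $Q$. For $m\ge1$, define
$$
h_t=\operatorname*{argmin}_{h\in L^2(P_{\mathbf X})}\Big\{\frac{\mathbb E_Ph^2(\mathbf X)}n+\frac{\|c_t-\mathcal Kh\|^2}m\Big\},
$$
$$
\widehat F(t)=\frac1n\sum_{i=1}^nh_t(\mathbf X_i)+\frac1m\sum_{j=1}^m(c_t-\mathcal Kh_t)(Y_j). \tag{2}
$$
The unlabeled data estimate the part of the coverage that can be recovered stably from covariates, and the labels estimate the remainder. The sum is unbiased even when $m=1$.

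### 2.3 Calibration with a Source Sample

When $P$ is unknown, the same idea gives a weight estimator. Let $\boldsymbol\psi=(\psi_1,\dots,\psi_K)^\top$ be covariate features. Let $\mathbf B_k$ be the Lebesgue-orthonormal piecewise Legendre basis of degree $\lceil\nu\rceil$ on $k$ equal cells of $[0,1]$. We use a coarse resolution $J$ and a fine resolution $M$.

**Step 1: Split the source sample.** Form three parts of size $N=\lfloor n_P/3\rfloor$, with empirical averages $P_1,P_2,P_3$.

**Step 2: Form weights from the labels.** Let $\widehat{\mathbf G}$ be $P_1\mathbf B_M\mathbf B_M^\top$ with its eigenvalues below $1/A$ raised to $1/A$. Set
$$
\widetilde w(y)=\mathbf B_M(y)^\top\widehat{\mathbf G}^{-1}\frac1m\sum_{j=1}^m\mathbf B_M(Y_j).
$$

**Step 3: Match the remaining covariate moments.** Put $\widehat{\mathbf V}=P_1\boldsymbol\psi\mathbf B_J^\top$ and $\widehat{\mathbf u}=n^{-1}\sum_i\boldsymbol\psi(\mathbf X_i)-P_2(\boldsymbol\psi\widetilde w)$. Set
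$$
\widehat w=\widetilde w+\mathbf B_J^\top\widehat{\mathbf a},\qquad
\widehat{\mathbf a}=\operatorname*{argmin}_{\mathbf a}\big\{|\widehat{\mathbf V}\mathbf a-\widehat{\mathbf u}|^2+J^{-2\nu}|\mathbf a|^2\big\}.
$$

**Step 4: Calibrate.** Apply (1) with $\widehat F(t)=P_3[\widehat w(Y)\mathbb I\{R(\mathbf X,Y)\le t\}]$.

Step 3 is a ridge matching criterion like that of Yi et al. (2025). Here the penalty is centered at the noisy but nearly unbiased $\widetilde w$, and the weights may be negative.

## 3. Theoretical Properties

We begin with a guarantee that requires neither identifiability nor smoothness of $w$. Throughout, $A\ge2$ is a known constant.

**Assumption 1 (Regular calibration).** We have $w\le A$. On $[0,1]$, the functions $F$ and $L$ have two continuous derivatives bounded in absolute value by $A$, and
$$
F'\ge1/A,\qquad F(0)\le1-\alpha-1/A,\qquad F(1)\ge1-\alpha+1/A.
$$
The map $t\mapsto c_t$ is twice continuously differentiable into $L^2(P_Y)$.

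Thus the score has a regular distribution near the required quantile.

**Theorem 1.** *Suppose that $P$ is known, $m\ge1$ and Assumption 1 holds. Let*
$$
\mathcal V=\sum_{k=0}^2\int_0^1\min_h\Big\{\frac{\mathbb E_Ph^2(\mathbf X)}n+\frac{\|\partial_t^kc_t-\mathcal Kh\|^2}m\Big\}\,dt.
$$
*There are constants $C,C'$, depending only on $A$, such that the rule (1)–(2) with $\delta=C\mathcal V$ is valid and has excess length at most $C'\mathcal V$.*

The quantity $\mathcal V$ is computable from $P$ and $R$, so this rule needs no smoothness parameter. To obtain rates, we add three conditions. Write $W^\beta$ for the Sobolev space $W^{\beta,2}([0,1])$ and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^p)$.

**Assumption 2 (Weight smoothness).** $\|w\|_{W^r}\le A$, where $r\ge0$.

**Assumption 3 (Ill-posedness).** The densities satisfy $1/A\le p_Y\le A$ and $p(\mathbf x\mid y)\le A$. For some $\nu>1/2$, we have $\|\mathcal Kh\|_{W^\nu}\le A\|h\|_2$ for all $h$. Conversely, each $v\in W^\nu$ equals $\mathcal Kh$ for some $h$ with $\|h\|_2\le A\|v\|_{W^\nu}$.

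**Assumption 4 (Score smoothness).** For some $s\in(0,\nu)$, we have $\|\partial_t^kc_t\|_{(s)}\le A$ for $k=0,1,2$ and $t\in[0,1]$, where
$$
\|c\|_{(s)}=\sup_{J\ge1}\ \inf_{v\in W^\nu}\big\{J^s\|c-v\|+J^{s-\nu}\|v\|_{W^\nu}\big\}.
$$

Assumption 2 imposes no smoothness when $r=0$. The smoothing inequality in Assumption 3 is that of Yi et al. (2025). The converse replaces their singular-value condition, and together the two form a link condition as in Chen and Reiss (2011). The norm in Assumption 4 is equivalent to the Besov $B^s_{2,\infty}$ norm and is bounded by a multiple of the $W^s$ norm. The index $s$ is a property of the source and the score alone, whereas $r$ is an assumption about the unobserved target outcomes.

Let $\mathcal P$ be the class of triples $(P,R,w)$ satisfying Assumptions 1–4. Constants implicit in $\lesssim$ and $\asymp$ depend only on $\alpha,r,s,\nu,A$. Define
$$
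\varepsilon_{n,m}=\min\big\{n^{-(r+s)/(2\nu+r-s)},\ (m^{1-s/\nu}n^{s/\nu})^{-1}\big\},
$$
where the second term is infinite when $m=0$.

**Theorem 2.** *Let $0<\alpha<1/2$, $r\ge0$, $\nu>1/2$ and $0<s<\nu$, and let $A$ be sufficiently large in terms of these. For all $n\ge1$ and $0\le m\le n$,*
$$
\inf_{\widehat C}\ \sup_{\mathcal P}\ \mathcal E(\widehat C)\asymp\varepsilon_{n,m},
$$
*where the infimum is over all rules that know $P$ and $R$ and are valid throughout $\mathcal P$. The lower bound is incurred at $Q=P$, for a score equivalent to the exact highest-density score $-p(y\mid\mathbf x)$.*

Labels improve the rate when $m$ exceeds $n^{(r-s)/(2\nu+r-s)}$ in order. For $r>s$, this requires polynomially many labels. For $r<s$, the break-even number is below one, and the optimal excess length is
$$
n^{-(r+s)/(2\nu+r-s)}\ \text{ with no label},\qquad n^{-s/\nu}\ \text{ with one label}.
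$$
At $r=0$, the ratio of the exponents is $2-s/\nu$.

A rule that spends every label on the score, and is valid conditionally on that score, calibrates with $m=0$. Its worst case over $\mathcal P$ is therefore subject to the slower rate. The proof also shows that choosing adaptively which $m$ of the $n+m$ target units to label cannot improve on $\varepsilon_{n,m}$.

The lower bound holds all the more when $P$ is unknown. For an upper bound in that case, we need informative features.

**Assumption 5 (Features at resolution $J$).** The known functions $\psi_1,\dots,\psi_K$ are orthonormal in $L^2(\mathbb R^p)$ and satisfy $|\boldsymbol\psi(\mathbf x)|^2\le AK$. For each $v\in W^\nu$, some $h$ in their span satisfies $\|h\|_2+J^\nu\|v-\mathcal Kh\|\le A\|v\|_{W^\nu}$.

The distributions in our lower bound satisfy this condition for every $J$, with $K=2J+1$ trigonometric features. The lower bound therefore persists when Assumption 5 is imposed with those features.

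**Theorem 3.** *Let $m\ge1$, let $J\ge1$ be an integer with $mJ^{2\nu}\le n$, and suppose that Assumptions 1, 3, 4 and 5 hold. Put $\varepsilon=(mJ^{2s})^{-1}$ and $M=\lceil m+\varepsilon^{-1/s}\rceil$. If*
$$
n_P\ge KJ^{2\nu+1}+M(J^{2\nu}+\varepsilon^{-2}), \tag{3}
$$
*then the rule of Section 2.3 with $\delta=C\varepsilon$, for a suitable $C=C(s,\nu,A)$, is valid and has excess length $\lesssim\varepsilon$.*

Suppose that Assumption 5 holds for each $J$ with $K\lesssim J$. The choice $J=\lfloor(n/m)^{1/(2\nu)}\rfloor$ gives the rate $(m^{1-s/\nu}n^{s/\nu})^{-1}$ with $n_P$ polynomial in $n$.

The gain from one label does not always need a larger source sample. Let $n_P=n$, $m=1$ and $2s\le\nu$. For large $n$, condition (3) allows $J\asymp n^{1/(2\nu+2)}$, which gives excess length $O(n^{-s/(\nu+1)})$. This is polynomially below the lower bound for $m=0$ whenever $(\nu-s)(s-r)>r+s$. For example, at $(r,s,\nu)=(0,1,3)$, one label gives $n^{-1/4}$, while no label-free rule improves on $n^{-1/5}$ even if it knows $P$.

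## 4. An Example with Laplace Noise

For rules that calibrate a threshold, the jump occurs in an elementary model. Let $P_Y$ be uniform and let $X=Y+\sigma\xi$, with $\xi$ an independent standard Laplace variable. Take
$$
R(x,y)=|x-y|/\sigma+\log v(y),\qquad v(y)=1+|y-1/2|.
$$
Up to a constant, this is the negative logarithm of the likelihood multiplied by a working weight $1/v$. The weight has a kink, as a fitted linear spline would.

For $t\in\mathcal T=[\log(3/2),\log(3/\alpha)]$ we have $c_t=1-e^{-t}v$, so calibration amounts to estimating $\mathbb E_Qv(Y)$. Define $v_J$ on $\mathbb R$ by replacing $|u|$, where $u=y-1/2$, with $(Ju^2+J^{-1})/2$ on $|u|\le1/J$. Then
$$
\frac1n\sum_{i=1}^n(v_J-\sigma^2v_J'')(X_i)+(v-v_J)(Y_1)
$$
is unbiased. For bounded $w$, its variance is $O(J/n+J^{-3})$, which is $O(n^{-3/4})$ at $J=n^{1/4}$.

**Proposition 1.** *In this known source model, let $0<\alpha<1/2$, $\sigma\log(3/\alpha)<1$ and $r\ge1/2$. Consider the targets with $w\le A$ and $\|w\|_{W^r}\le A$. Among rules $C_T$, with a data-dependent $T\in\mathcal T$, that are valid for all these targets, the minimax excess length is of order*
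$$
\min\{n^{-(2r+3)/(2r+5)},\ m^{-1/4}n^{-3/4}\},
$$
*with constants that may also depend on $\sigma$.*

For $r=1$, one label changes the rate from $n^{-5/7}$ to $n^{-3/4}$. At these values of $r$ and $\nu=2$, the coverage bound of Yi et al. (2025) has a deficit of order $n^{-1/7}$, although it applies to arbitrary scores and an estimated source.

## 5. Conclusion

For a fixed regular score and a known, polynomially ill-posed source, we have determined the order of the length needed to guarantee coverage with $m\le n$ target labels. When $r<s<\nu$, reserving one label for calibration improves the exponent.

The result concerns marginal coverage and expected length. For the coverage conditional on the data, our proofs give only a root mean squared error of order $\varepsilon_{n,m}^{1/2}$. We do not measure the benefit of labels for fitting the score, and we have not optimized the constants in $\delta$. When $n_P\asymp n$, we prove the jump for some parameter values but do not determine the sharp rate.

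## Supplementary Material

We use two standard approximation facts (DeVore and Lorentz, 1993). Let $\Pi_k$ be the $L^2(P_Y)$ projection onto the piecewise polynomials, or the splines with simple knots, of degree $d$ on $k$ equal cells. If $p_Y$ is bounded above and below and $0\le\beta\le d$, then
$$
\|v-\Pi_kv\|\lesssim k^{-\beta}\|v\|_{W^\beta},\qquad\text{and}\qquad\|v\|_{W^\beta}\lesssim k^\beta\|v\|\ \text{ if $v$ is such a spline.} \tag{S1}
$$
In particular, $\|c-\Pi_kc\|\lesssim k^{-s}\|c\|_{(s)}$ when $d\ge\nu$.

### S1. A calibration lemma

**Lemma 1.** *Suppose that Assumption 1 holds and $\widehat F=F+D+E$, where $D$ has paths in $W^2$ and*
$$
\sup_t|\mathbb ED(t)|\le\varepsilon,\qquad\sum_{k=0}^2\int_0^1\mathbb E\{D^{(k)}(t)^2\}\,dt\le\varepsilon,\qquad\mathbb E\sup_t|E(t)|\le\varepsilon.
$$
*There are $C_0,C_1$, depending only on $A$, such that rule (1) with $\delta=C_0\varepsilon$ is valid and has excess length at most $C_1\varepsilon$.*

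*Proof.* If $\delta>1/(2A)$, then $T=1$ is valid and its excess length is at most $1\le2A\delta$. Otherwise put
$$
\beta=1-\alpha+\delta,\quad t_\beta=F^{-1}(\beta),\quad d=\sup|D|+\sup|D'|,\quad e=\sup|E|.
$$
Sobolev embedding gives $\mathbb Ed^2\lesssim\varepsilon$.

Suppose first that $d+e<1/(2A)$. Then $(F+D)(0)+e<\beta<\widehat F(1)$, so the set in (1) is nonempty and $T>0$. We have $\widehat F<\beta$ to the left of $T$, and $\widehat F\ge\beta$ at points arbitrarily close to $T$. Continuity of $F+D$ gives $|F(T)+D(T)-\beta|\le e$. Hence $|F(T)-\beta|\le d+e$ and $|T-t_\beta|\le A(d+e)$. Since $|D(T)-D(t_\beta)|\le d|T-t_\beta|$,
$$
|F(T)-\beta+D(t_\beta)|+\{F(T)-\beta\}^2\lesssim d^2+e. \tag{S2}
$$
If instead $d+e\ge1/(2A)$, then $d^2+e\gtrsim1$ and the left side is at most $2+d$. So (S2) always holds.

Taking expectations gives
$$
|\mathbb EF(T)-\beta|\le C_0\varepsilon,\qquad\mathbb E\{F(T)-\beta\}^2\lesssim\varepsilon,
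$$
with $C_0$ independent of $\delta$. The marginal coverage is $\mathbb EF(T)$, so $\delta=C_0\varepsilon$ gives validity. The function $L\circ F^{-1}$ has two bounded derivatives. Expanding it at $1-\alpha$ gives $\mathbb EL(T)-L(t_*)\lesssim\varepsilon$. ∎

### S2. Proof of Theorem 1 and of the upper bound in Theorem 2

The minimizer defining $h_t$ is a bounded linear function of $c_t$. Thus $h_t$ and $c_t-\mathcal Kh_t$ are twice continuously differentiable in their $L^2$ spaces, and $\partial_t^kh_t$ is the minimizer associated with $\partial_t^kc_t$. Taylor's formula with integral remainder provides versions with $W^2$ paths in $t$.

Put $D=\widehat F-F$. Since $\mathbb E_Qh(\mathbf X)=\langle w,\mathcal Kh\rangle$, each $D^{(k)}(t)$ has mean zero. Independence and $dQ/dP\le A$ give $\sum_k\int\mathbb E\{D^{(k)}(t)^2\}dt\le A\mathcal V$. Lemma 1 with $E=0$ proves Theorem 1.

Under Assumptions 3 and 4, for each $c=\partial_t^kc_t$ and $J\ge1$ there is an $h$ with $\|h\|_2\lesssim J^{\nu-s}$ and $\|c-\mathcal Kh\|\lesssim J^{-s}$. Also $\mathbb E_Ph^2\le A\|h\|_2^2$. Therefore
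$$
\mathcal V\lesssim J^{2\nu-2s}/n+J^{-2s}/m.
$$
Taking $J=(n/m)^{1/(2\nu)}$ gives the second term of $\varepsilon_{n,m}$.

For the first term, ignore the labels. Use splines of degree $d\ge\max(r,\nu)$, with $J$ a power of two. Summing the second inequality in (S1) over successive dyadic differences gives $\|\Pi_Jc\|_{W^\nu}\lesssim J^{\nu-s}\|c\|_{(s)}$, because $s<\nu$.

Let $h_t$ be the solution of $\mathcal Kh=\Pi_Jc_t$ with least $\|h\|_2$, which is linear in $c_t$. Put $\widehat F(t)=n^{-1}\sum_ih_t(\mathbf X_i)$ and $D=\widehat F-F$. For $k\le2$,
$$
|\mathbb ED^{(k)}(t)|=|\langle(I-\Pi_J)w,(I-\Pi_J)\partial_t^kc_t\rangle|\lesssim J^{-r-s},\qquad\operatorname{var}D^{(k)}(t)\lesssim J^{2\nu-2s}/n.
$$
Take $J\asymp n^{1/(2\nu+r-s)}$ and apply Lemma 1. The better of the two rules attains $\varepsilon_{n,m}$. ∎

### S3. Proof of the lower bound in Theorem 2

We take $p=1$; for larger $p$, append independent uniform coordinates. Constants in this section depend only on $\alpha,r,s,\nu$. Let $J\ge2$ be even, and put $\theta=J^{-s}$.

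The construction makes the oracle's coverage given $Y=y$ oscillate with amplitude $\theta$ on a region $S$. For $y\in S$, only a fraction of order $\theta$ of the covariates put $y$ near the boundary of the oracle set. This limits what a rule can gain by reshaping the set.

**Step 1: Fixed ingredients.** Let $k(z)=1+\eta\cos2\pi z$. Let $\tau$ be the inverse of $k$ on $(0,1/2)$, and put
$$
\Gamma(\ell)=\int_{|z|\le\tau(\ell)}k(z)\,dz.
$$
Since $\Gamma(1)=1/2+\eta/\pi$ and $\alpha<1/2$, we can fix $\eta\in(0,1/2)$ and an interval $\mathcal I=[\lambda-2\vartheta,\lambda+2\vartheta]$, slightly below one and with $\vartheta>0$, on which
$$
1/4<\tau<1/3,\qquad\Gamma\le\overline\Gamma<1-\alpha.
$$
On $\mathcal I$, both functions are smooth, and $\Gamma'$ is negative and bounded away from zero.

Let $S$ be the set of points within $1/32$ of $\{1/4,3/4\}$. Fix a smooth, even, $1/2$-periodic function $\chi$ whose restriction to $[0,1]$ is a probability density supported in $S$.

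Rudin (1959) gives signs $\epsilon_j$ with $|\sum_{j\le N}\epsilon_je^{2\pi ijz}|\le5N^{1/2}$ for all $N$ and $z$. Since $\nu>1/2$, summation by parts shows that $\sum_{j\ge1}\epsilon_jj^{-\nu}\cos2\pi jz$ converges uniformly. Let $\kappa(z)$ be this sum, scaled so that $\sup|\kappa|=1$.

**Step 2: The distributions.** For a small fixed $b\in(0,1/2)$ and $0<a\le b$, set
$$
\phi(y)=\frac{\chi(y)\sin2\pi Jy}{\sup\chi},\qquad p_Y=1+b\phi,\qquad w_0=1,\qquad w_1=1-\frac{a\phi}{p_Y}.
$$
The function $\phi$ is odd and $1/2$-periodic. It is therefore Lebesgue-orthogonal to all even $1$-periodic functions and to $y\mapsto k(u-y)$ for each $u$. In particular, $p_Y$ and $w_1p_Y=1+(b-a)\phi$ are densities.

Let $X=Z+U$, where $Z\in\{0,1\}$ is independent of $Y$ with $P(Z=1)=\omega$, and $U\in[0,1)$. Given $Y=y$, the density of $U$ is
$$
1+b\kappa(u-y/2)\quad\text{if }Z=0,\qquad\qquad f(u)k(u-y)\quad\text{if }Z=1,
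$$
where $f=(1-\theta)\chi+\theta$. The second expression integrates to one because $f$ is a $1/2$-periodic density.

Under both targets, $U$ has density $f$ given $Z=1$. On that event, $p(y\mid x)=p_Y(y)k(u-y)$. On $Z=0$, we have $p(y\mid x)\ge(1-b)^2/(1+b)$. Fix $b$ so small that this last bound exceeds $\lambda+\vartheta$, and that $\ell/p_Y(y)\in\mathcal I$ whenever $|\ell-\lambda|\le\vartheta$.

Take
$$
R(x,y)=\frac12+\frac{\lambda-p(y\mid x)}{2\vartheta}.
$$
Thresholds $t\in[0,1]$ correspond affinely to density levels $\ell\in[\lambda-\vartheta,\lambda+\vartheta]$. Write $\gamma_\ell(y)=P\{p(y\mid X)\ge\ell\mid Y=y\}$. For these levels,
$$
\gamma_\ell(y)=1-\omega+\omega\big[(1-\theta)\Gamma_0(\ell,y)+\theta\,\Gamma\{\ell/p_Y(y)\}\big], \tag{S3}
$$
where $\Gamma_0(\ell,y)=\int_{|z|\le\tau(\ell)}\chi(y+z)k(z)\,dz$.

To verify (S3), we must justify using $\tau(\ell)$ instead of $\tau\{\ell/p_Y(y)\}$ in $\Gamma_0$. Off $S$, we have $p_Y=1$. On $S$, we have $\chi(y+z)=0$ for $1/16<|z|<7/16$, and both radii lie in that range. This also shows that $\Gamma_0$ does not depend on $\ell$ when $y\in S$. Moreover, $\Gamma_0$ is smooth, even in $y$ and independent of $J$, and its integral over $y$ is $\Gamma(\ell)$.

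**Step 3: Membership in $\mathcal P$.** Under $w_i$, the coverage and length at level $\ell$ are
$$
1-\omega+\omega\Big\{(1-\theta)\Gamma(\ell)+\theta\int w_ip_Y\,\Gamma(\ell/p_Y)\,dy\Big\}
$$
and
$$
1-\omega+2\omega\Big\{(1-\theta)\tau(\ell)+\theta\int\tau(\ell/p_Y)\,dy\Big\}.
$$
Choose $\omega$ so that the coverage under $w_0$ at $\ell=\lambda$ is $1-\alpha$. Then $\alpha\le\omega\le\alpha/(1-\overline\Gamma)<1$. Both displays have bounded first and second derivatives, and the derivative of the first is bounded away from zero. At $\ell=\lambda$, the coverage under $w_1$ is $1-\alpha+O(a)$. Assumption 1 therefore holds for small $a$ and large $A$.

The $j$th derivatives in $y$ of $\phi/p_Y$, of $\Gamma(\ell/p_Y)$ and of the latter's first two $\ell$-derivatives are $O(J^j)$. By interpolation, their $W^\beta$ norms are $O(J^\beta)$. Thus Assumption 2 holds if $aJ^r\lesssim1$. Assumption 4 follows from (S3) and $\theta=J^{-s}$.

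For Assumption 3, the density bounds are immediate. The contribution of $Z=1$ to $\mathcal Kh$ is a trigonometric polynomial of degree one with coefficients $O(\|h\|_2)$. The contribution of $Z=0$ is a circular convolution evaluated at $y/2$, with Fourier multipliers of modulus $\asymp(1+|j|)^{-\nu}$. This proves the smoothing inequality.

For the converse, extend $z\mapsto v(2z)$ from $[0,1/2]$ to a $1$-periodic function with comparable Sobolev norm, and divide its Fourier coefficients by the multipliers. This gives a suitable $h$ supported on $Z=0$. Truncating its Fourier series verifies Assumption 5 at every resolution.

**Step 4: Closeness of the data distributions.** Let $\Lambda$ be the likelihood ratio of the data under $w_1$ relative to $w_0$, and let $\mathbb E_0$ denote expectation under $w_0$. A source sample does not contribute to $\Lambda$. Each labeled pair has chi-squared divergence $\|w_1-1\|^2\lesssim a^2$.

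The two covariate densities agree on $Z=1$, and $p_X\gtrsim1$ on $Z=0$. For $v\in W^\nu$, the integral $\int\phi v\,dy$ is a fixed multiple of the $J$th sine coefficient of $\chi v$. As $\chi$ is smooth and supported inside $(0,1)$, this is $O(J^{-\nu}\|v\|_{W^\nu})$. The $L^2$ distance between the covariate densities is consequently
$$
a\sup_{\|h\|_2\le1}\Big|\int\phi\,\mathcal Kh\,dy\Big|\lesssim aJ^{-\nu}.
$$
It follows that
$$
\mathbb E_0(\Lambda-1)^2\le\exp\{Ca^2(m+nJ^{-2\nu})\}-1. \tag{S4}
$$
If labels are selected adaptively, each contributes a factor $w_1(Y)/\mathbb E_P\{w_1(Y)\mid X\}$ with conditional second moment $1+O(a^2)$. So (S4) holds in that case too.

**Step 5: A bound for every rule.** For $v\ge0$, define
$$
G_y(v)=\int\{vp(y\mid x)-\lambda\}_+\,p_X(x)\,dx.
$$
Validity under $w_1$ implies
$$
\begin{aligned}
1-\alpha-\lambda\mathbb E_0|\widehat C(X)|
&\le\mathbb E_0\iint\mathbb I\{y\in\widehat C(x)\}\{\Lambda w_1(y)p(y\mid x)-\lambda\}p_X(x)\,dx\,dy\\
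&\le\mathbb E_0\int G_y\{\Lambda w_1(y)\}\,dy.
\end{aligned}
$$
The oracle under $w_0$ satisfies $1-\alpha-\lambda L(t_*)=\int G_y(1)\,dy$. Hence the excess length under $w_0$ obeys
$$
\lambda\mathcal E(\widehat C)\ge-\mathbb E_0\int\big[G_y\{\Lambda w_1(y)\}-G_y(1)\big]\,dy. \tag{S5}
$$

The function $G_y$ is Lipschitz, with $G_y'(v)=p_Y(y)\gamma_{\lambda/v}(y)\in[0,2]$ for almost every $v$. Write
$$
G_y(v)-G_y(1)=p_Y(y)\gamma_\lambda(y)(v-1)+H_y(v).
$$
Fix $v_0>0$ such that $|\lambda/v-\lambda|\le\vartheta$ whenever $|v-1|\le v_0$. Using (S3) on this range and the Lipschitz bound outside it gives
$$
H_y(v)\lesssim(v-1)^2\quad\text{for all $y$ and }v\ge0.
$$
Because $\Gamma_0$ does not depend on $\ell$ on $S$, we also have the sharper bound
$$
H_y(v)\lesssim\theta(v-1)^2\quad\text{for $y\in S$ and }|v-1|\le v_0.
$$

Now put $v=\Lambda w_1(y)$ and assume $4a\le v_0$. Off $S$, we have $v=\Lambda$. On $S$, we have $|v-1|\le2|\Lambda-1|+2a$, which is at most $4|\Lambda-1|$ whenever $|v-1|>v_0$. In every case,
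$$
H_y\{\Lambda w_1(y)\}\lesssim(\Lambda-1)^2+\theta a^2.
$$

Since $\mathbb E_0\Lambda=1$, the linear term contributes $a\int\phi\gamma_\lambda\,dy$ to the right side of (S5). By (S3), the evenness of $\Gamma_0$ and the bound on $\Gamma'$,
$$
\int\phi\gamma_\lambda\,dy=\omega\theta\int\phi\Big\{\Gamma\Big(\frac\lambda{1+b\phi}\Big)-\Gamma(\lambda)\Big\}dy\gtrsim\theta\int\phi^2dy\gtrsim\theta.
$$
The last step holds because $\int\phi^2$ is positive for each $J$ and has a positive limit. We conclude that
$$
\lambda\mathcal E(\widehat C)\ge c\,a\theta-C\{\theta a^2+\mathbb E_0(\Lambda-1)^2\}. \tag{S6}
$$

**Step 6: Choice of scale.** Take an even $J\ge2$ and an amplitude $a$ with
$$
J\asymp\min\{n^{1/(2\nu+r-s)},(n/m)^{1/(2\nu)}\},\qquad a=c_1J^{2\nu-s}/n, \tag{S7}
$$
where $c_1>0$ is a small constant. Then
$$
aJ^r\lesssim c_1,\qquad m\lesssim nJ^{-2\nu},\qquad J^{2\nu-2s}/n\asymp\varepsilon_{n,m}\le1.
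$$
All the earlier restrictions on $a$ hold. The positive term in (S6) is of order $c_1\varepsilon_{n,m}$. By (S4), the negative terms are $O(c_1^2\varepsilon_{n,m})$. Choosing $c_1$ small enough completes the proof. ∎

### S4. Proof of Theorem 3

Here $\Pi_k$ projects onto the span of $\mathbf B_k$, and $Q_n$ is the average over the unlabeled target sample. Let $\mathbb E_1$ denote expectation conditional on the first source part. Put
$$
\rho=J^{-2\nu},\qquad\mathbf V=P\boldsymbol\psi\mathbf B_J^\top,\qquad\Xi=1+\|\widehat{\mathbf V}-\mathbf V\|_{\mathrm F}^2/\rho.
$$
Each summand of $\widehat{\mathbf V}$ has squared Frobenius norm $O(KJ)$. Thus $\mathbb E\|\widehat{\mathbf V}-\mathbf V\|_{\mathrm F}^4\lesssim(KJ/N)^2$, and (3) gives $\mathbb E\Xi^2\lesssim1$.

**Step 1: The implied covariate function.** For $c$ with $\|c\|_{(s)}\le A$, define
$$
\boldsymbol\gamma=\langle\mathbf B_J,c\rangle,\quad\boldsymbol\beta=\widehat{\mathbf V}(\widehat{\mathbf V}^\top\widehat{\mathbf V}+\rho I)^{-1}\boldsymbol\gamma,\quad h=\boldsymbol\beta^\top\boldsymbol\psi,\quad g=c-\mathcal Kh.
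$$
The vector $\boldsymbol\beta$ minimizes $\widehat\Phi(\mathbf b)=|\boldsymbol\gamma-\widehat{\mathbf V}^\top\mathbf b|^2+\rho|\mathbf b|^2$. Let $\Phi$ be the same criterion with $\mathbf V$ in place of $\widehat{\mathbf V}$. Then $\Phi\le2\Xi\widehat\Phi$ and $\widehat\Phi\le2\Xi\Phi$. Assumptions 4 and 5 give $\min\Phi\lesssim J^{-2s}$, so $\Phi(\boldsymbol\beta)\lesssim\Xi^2J^{-2s}$.

We have $\|h\|_2=|\boldsymbol\beta|$ and $\|\Pi_Jg\|\asymp|\boldsymbol\gamma-\mathbf V^\top\boldsymbol\beta|$. Also, (S1) and Assumption 3 give $\|(I-\Pi_k)g\|\lesssim k^{-s}+k^{-\nu}\|h\|_2$. Since $M\ge J$, it follows uniformly in $c$ that
$$
\|h\|_2\lesssim\Xi J^{\nu-s},\qquad\|g\|\lesssim\Xi J^{-s},\qquad\|(I-\Pi_M)g\|\lesssim\Xi M^{-s}. \tag{S8}
$$

**Step 2: The weights from the labels.** Let $\overline w=\mathbb E_1\widetilde w$. The bounds $\|\widehat{\mathbf G}^{-1}\|\le A$, $|\mathbf B_M|^2\lesssim M$ and $M\ge m$ give
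$$
\|\overline w\|\lesssim1,\qquad\mathbb E_1\|\widetilde w\|^2\lesssim M/m,\qquad\mathbb E_1\langle\widetilde w-\overline w,u\rangle^2\lesssim\|u\|^2/m \tag{S9}
$$
for any function $u$ determined by the first source part.

Write $\Pi_Mw=\mathbf B_M^\top\mathbf a$ and $\mathbf G=P\mathbf B_M\mathbf B_M^\top$. Then
$$
\overline w-\Pi_Mw=\mathbf B_M^\top\widehat{\mathbf G}^{-1}(\mathbf G-\widehat{\mathbf G})\mathbf a.
$$
The matrices are block diagonal, with one block per cell. Each empirical block has mean squared Frobenius error $O(M/N)$. Raising eigenvalues is the Frobenius projection onto a convex set containing the true block, so it cannot increase that error. Since $|\mathbf a|\lesssim1$, summing over blocks gives
$$
\mathbb E\|\overline w-\Pi_Mw\|^2\lesssim M/N\lesssim\varepsilon^2. \tag{S10}
$$

**Step 3: Bias and noise.** The identity $\langle\mathbf B_J^\top\widehat{\mathbf a},c\rangle=\boldsymbol\beta^\top\widehat{\mathbf u}$ yields
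$$
\langle\widehat w-w,c\rangle=\langle\overline w-w,g\rangle+\mathcal D(c),
$$
where
$$
\mathcal D(c)=\langle\widetilde w-\overline w,g\rangle+(Q_n-Q)h-(P_2-P)(h\widetilde w).
$$
The functional $\mathcal D$ is linear and continuous in $c$, and it has mean zero. Since $p(\mathbf x\mid y)\le A$, we have $Qh^2\le A\|h\|_2^2$ and $P(h^2\widetilde w^2)\le A\|h\|_2^2\|\widetilde w\|^2$. By (S8), (S9), (3) and $mJ^{2\nu}\le n$,
$$
\mathbb E\mathcal D(c)^2\lesssim\frac{J^{-2s}}m+J^{2\nu-2s}\Big(\frac1n+\frac M{mN}\Big)\lesssim\varepsilon. \tag{S11}
$$
For the bias, write $\langle\overline w-w,g\rangle=\langle\overline w-\Pi_Mw,g\rangle-\langle w,(I-\Pi_M)g\rangle$. Then (S8), (S10) and the Cauchy–Schwarz inequality give
$$
\mathbb E\sup_{\|c\|_{(s)}\le A}|\langle\overline w-w,g\rangle|\lesssim J^{-s}\varepsilon+M^{-s}\lesssim\varepsilon. \tag{S12}
$$

**Step 4: The calibration sample.** We first bound $\|\widehat w\|$. For a unit vector $\mathbf e$, define $\boldsymbol\beta$ and $h$ as in Step 1 with $\boldsymbol\gamma=\mathbf e$. Then $|\boldsymbol\beta|\le J^\nu$ and $|\widehat{\mathbf V}^\top\boldsymbol\beta|\le1$. Hence
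$$
\|\mathcal Kh\|\lesssim|\mathbf V^\top\boldsymbol\beta|+J^{-\nu}|\boldsymbol\beta|\lesssim\Xi^{1/2}.
$$
Moreover,
$$
\mathbf e^\top\widehat{\mathbf a}=\langle w-\widetilde w,\mathcal Kh\rangle+(Q_n-Q)h-(P_2-P)(h\widetilde w).
$$
By (S9), this has second moment $\lesssim\mathbb E\Xi+J^{2\nu}\{1/n+M/(mN)\}\lesssim1$. Summing over coordinates gives $\mathbb E\|\widehat w\|^2\lesssim M/m+J\lesssim M$.

Condition on $\widehat w$, symmetrize the third source part, and sort its observations by score. Doob's inequality for the resulting Rademacher partial sums gives
$$
\mathbb E\sup_t\big|(P_3-P)\{\widehat w\,\mathbb I(R\le t)\}\big|\lesssim(\mathbb E\|\widehat w\|^2/N)^{1/2}\lesssim\varepsilon. \tag{S13}
$$

Finally, take $D(t)=\mathcal D(c_t)$, so that $D^{(k)}(t)=\mathcal D(\partial_t^kc_t)$. Let $E$ be the sum of the terms bounded in (S12) and (S13). Then $\widehat F=F+D+E$, and (S11)–(S13) verify the conditions of Lemma 1 with a constant multiple of $\varepsilon$. ∎

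### S5. Proof of Proposition 1

We have $F(t)=1-e^{-t}\mathbb E_Qv(Y)$ and $1\le v\le3/2$. Thus $F\le1/3$ at the left endpoint of $\mathcal T$, $F\ge1-\alpha/2$ at the right endpoint, and $F'\ge\alpha/3$. The target covariate density and its derivative are bounded and continuous, which gives the required regularity of $L$.

Laplace convolution is an isomorphism from $L^2(\mathbb R)$ onto $W^{2,2}(\mathbb R)$. Also $\|v-v_J\|\lesssim J^{-3/2}$ and $\|v_J\|_{W^2}\lesssim J^{1/2}$. After rescaling $\mathcal T$ and enlarging the class constant, Assumptions 1–4 hold with $(s,\nu)=(3/2,2)$. The threshold rules of Section S2 give the upper bound.

For the lower bound, fix a smooth $\zeta$ supported in $(-1/2,1/2)$ with $\zeta(0)=1$, and put $\zeta_J(y)=\zeta\{J(y-1/2)\}$. Compare
$$
w_0=1,\qquad w_1=1+aJ^{-3/2}\zeta_J'',
$$
with $a$ and $J$ as in (S7). The perturbation integrates to zero. Its $W^r$ norm is $O(aJ^r)$ and its supremum norm is $O(aJ^{1/2})$. Since $r\ge1/2$, the weight $w_1$ is admissible for small $c_1$. Integration by parts gives $\langle w_1-1,v\rangle=2aJ^{-3/2}$.

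Let $\varphi$ be the noise density. Then $\varphi*\zeta_J''=\sigma^{-2}(\varphi*\zeta_J-\zeta_J)$, with $|\varphi*\zeta_J|\lesssim p_X/J$ and $\|\zeta_J\|^2\lesssim1/J$. So one covariate has chi-squared divergence $O(a^2J^{-4})$. One labeled pair has divergence $O(a^2)$, and (S4) holds.

Next we show that length is decreasing and strongly convex as a function of $e^{-t}$. With $z=\sigma\{t-\log v(y)\}$,
$$
e^tL'(t)=\sigma\int_0^1v(y)e^{z/\sigma}\{p_X(y+z)+p_X(y-z)\}\,dy>0.
$$
Furthermore,
$$
\partial_z\{e^{z/\sigma}p_X(y+z)\}=\sigma^{-2}e^{z/\sigma}\int_0^1\mathbb I(u>y+z)e^{-(u-y-z)/\sigma}\,du,
$$
and the reflected term has a nonnegative derivative by symmetry. Since $0\le z\le\sigma\log(3/\alpha)<1$, the derivative of $e^tL'(t)$ is positive and bounded away from zero on $\mathcal T$. This proves the claim.

Put $\Delta=e^{-t_*}-e^{-T}$, where $t_*$ is the oracle threshold under $w_0$. Validity under $w_1$ means $\langle w_1,v\rangle\,\mathbb E_0(\Lambda e^{-T})\le\alpha$, and so $\mathbb E_0(\Lambda\Delta)\gtrsim aJ^{-3/2}$. For constants $\kappa_1,\kappa_2>0$, strong convexity and completing the square give
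$$
\mathcal E(C_T)\ge\kappa_1\mathbb E_0\Delta+\kappa_2\mathbb E_0\Delta^2\ge\kappa_1\mathbb E_0(\Lambda\Delta)-\frac{\kappa_1^2}{4\kappa_2}\mathbb E_0(\Lambda-1)^2.
$$
The conclusion follows as in Step 6 of Section S3. ∎

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382, 669–674.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15, 69–98.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 497–521.

Choi, S. (2026). Conformal Bayes under continuous label shift: sensitivity analysis and the limits of exact validity. arXiv:2609.27976.

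DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Isaev, R., Conrad, A., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.

Kim, H., Zhang, X., Zhao, J. and Tian, Q. (2024). ReTaSA: a nonparametric functional estimation approach for addressing continuous target shift. arXiv:2401.16410.

Lee, S., Ma, Y. and Zhao, J. (2025). Doubly flexible estimation under label shift. *J. Am. Statist. Assoc.*; arXiv:2307.04250.

Li, M., Han, K. and Ma, Y. (2026). From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802.

Liu, R.-R. and Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.

Liu, Z., Wang, Q. and Han, Y. (2026). Domain adaptation under label shift with unobserved target responses: a sieve density ratio weighting approach. arXiv:2612.24489.

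Podkopaev, A. and Ramdas, A. (2021). Distribution-free uncertainty quantification for classification under label shift. *UAI*; arXiv:2103.03323.

Pratt, J. W. (1961). Length of confidence intervals. *J. Am. Statist. Assoc.* 56, 549–567.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10, 855–859.

Sadinle, M., Lei, J. and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *J. Am. Statist. Assoc.* 114, 223–234.

Si, W., Park, S., Lee, I., Dobriban, E. and Bastani, O. (2024). PAC prediction sets under label shift. *ICLR*; arXiv:2310.12964.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Yi, M., Tang, Y. and Wang, H. J. (2025). Distribution-free prediction sets for regression under target shift. arXiv:2510.10985.

Zhang, K., Schölkopf, B., Muandet, K. and Wang, Z. (2013). Domain adaptation under target and conditional shift. *ICML*.
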